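# EXACT DIMENSION THRESHOLDS FOR THE GENERIC SMOOTHNESS OF A CLASS OF STOCHASTIC MATHEMATICAL PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many random variables are needed to make the objective function of a stochastic program with complementarity constraints twice differentiable. We consider programs with $C^\infty$ data, $m$ upper level variables, $l$ random variables with a continuous compactly supported density, and any number of uniformly strongly monotone complementarity constraints. We show that the objective function is generically twice continuously differentiable if and only if $m+l<\binom{2l-1}{l}$. Here "generically" refers to almost every perturbation of the constraints by polynomials of a fixed large degree in the random variables. For every integer $d>l$, we also show that the gradient is generically locally Hölder continuous with an exponent above $l/d$ if and only if $m+l<\binom{l+d-1}{l}$. The main step is a sharp bound on the codimension of a class of hypersurface singularities, which includes the isolated nonrational ones.

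**Key words.** stochastic mathematical programs with complementarity constraints, generic differentiability, log canonical threshold, rational singularities

**AMS subject classifications.** 90C15, 90C31, 90C33, 14B05

## 1. Introduction.

In a mathematical program with equilibrium constraints, a decision maker optimizes while anticipating the response of a system in equilibrium [12]. The response typically has a kink wherever a constraint switches, for instance where a firm leaves a market. Patriksson and Wynter [13] introduced a stochastic version of the model, in which the cost is averaged over scenarios. Since the kinks move with the scenario, the average can be smoother than the individual costs.

Xu [20] studied this effect for the program

$$
\min_x\ E(x):=\int_{\mathcal T} f(x,y(x,t),t)\rho(t)\,dt,\qquad y(x,t)\ \text{solves}\ \ 0\le y\perp F(x,y,t)\ge0, \tag{1}
$$

where $x\in\mathbb R^m$, $y\in\mathbb R^n$, $t\in\mathbb R^l$, $\rho$ is a density with support $\mathcal T$, and $F$ is uniformly strongly monotone in $y$. He obtained continuous differentiability of $E$ when the degenerate scenarios form a null set for each $x$. Second derivatives are classically obtained in one of two ways. One may assume that the noise has a density in the space of all right-hand sides, as Wang [19] did for linear recourse, so that $l$ grows with the number of constraints. Or one may assume that the functions which describe the switching have nonzero gradients in $t$, as in the formulas of Uryasev [17] for probability functions.

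The latter hypothesis cannot be secured by perturbation: the function $x_1+\|t\|^2$ and all its neighbors vanish together with their $t$-gradients at some point. In a similar spirit, Jiang, He, Hong, and Zhang [8] recently showed that the usual regularity conditions of bilevel programming hold generically at almost every $x$, but not at every $x$. It is therefore natural to ask for which dimensions $(m,n,l)$ the function $E$ is generically of class $C^2$ *everywhere*, in spite of the singular scenarios that cannot be avoided.

In this paper, we answer the question for $C^\infty$ data and continuous compactly supported densities. The number $n$ plays no role, and the necessary and sufficient condition is

$$
m+l<\binom{2l-1}{l}. \tag{2}
$$

The first values are as follows.

| random variables $l$ | 1 | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|---|
| largest admissible $m$ | none | none | 6 | 30 | 120 | 455 | 92367 |

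When (2) fails, there is an open set of data for which $E$ does not even have a locally Lipschitz gradient. We also find the exact threshold for each Hölder exponent $l/d$ with $d>l$.

The closest earlier results come from singularity theory. Aizenbud and Avni [1] proved over nonarchimedean fields that flat algebraic maps whose fibers have rational singularities send smooth compactly supported measures to measures with continuous densities. Reiser [14] proved the real analogue. This explains why rational singularities are relevant to (1), but it does not tell how many parameters are needed before a nonrational one appears. For $l\le3$ that number can be read from Arnold's classification [2]. For general $l$, Varchenko [18] bounded the codimension of an equisingular stratum in terms of the spectrum of the particular singularity. De Fernex, Ein, and Mustață [6] and Liu and Zhuang [11] obtained exponential lower bounds for the colength of ideals with small log canonical threshold by counting lattice points. These last bounds concern linear families of functions, whereas the set of all bad functions is not linear. We determine its exact codimension in Theorem 3.1, which to our knowledge is new.

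The remaining sections proceed as follows. In section 2, we describe the equilibrium by switching functions, state the main theorem, and show by an example that it is sharp. In section 3, we prove the codimension bound. In section 4, we use it to estimate the volume of nearly degenerate scenarios, and in section 5, we deduce the smoothness of $E$. Two auxiliary proofs are given in the appendix.

## 2. Reformulation and main results.

Throughout the paper $m,n,l\ge1$, and we make the following assumption.

ASSUMPTION 2.1. *The functions $f$ and $F$ are of class $C^\infty$ on $\mathbb R^m\times\mathbb R^n\times\mathbb R^l$, and there is $\alpha>0$ such that*

$$
(F(x,y',t)-F(x,y'',t))^T(y'-y'')\ge\alpha\|y'-y''\|^2\quad\text{for all }x,y',y'',t.
$$

*The density $\rho$ is continuous on $\mathbb R^l$, and its support $\mathcal T$ is compact.*

**2.1. Reformulation by switching functions.** For $S\subset\{1,\dots,n\}$, the system $F_i=0$ $(i\in S)$, $y_i=0$ $(i\notin S)$ has a unique solution $y^S(x,t)$, which is of class $C^\infty$. Let $f^S(x,t)=f(x,y^S(x,t),t)$. We call

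$$
s_i^S(x,t):=-F_i(x,y^S(x,t),t),\qquad i\notin S,
$$

the *switching functions*. Strong monotonicity gives

$$
s_i^S\,y_i^{S\cup\{i\}}\ge\alpha\|y^{S\cup\{i\}}-y^S\|^2 .
$$

Hence $s_i^S$ and $y_i^{S\cup\{i\}}$ have the same sign and vanish together.

Put $\sigma_i^S=s_i^{S\setminus\{i\}}$ for $i\in S$ and $\sigma_i^S=-s_i^S$ for $i\notin S$. Where no switching function vanishes, exactly one $S$ satisfies $\sigma_1^S,\dots,\sigma_n^S>0$, and $y=y^S$ there. Since $y$ is locally Lipschitz [20, Theorem 2.3], dominated convergence shows that $E$ is differentiable, with

$$
\nabla E(x)=\sum_S\int \nabla_xf^S(x,t)\prod_{i=1}^n\mathbf 1[\sigma_i^S(x,t)>0]\,\rho(t)\,dt, \tag{3}
$$

at every $x$ for which all the sets $\{t:s_i^S(x,t)=0\}$ are null.

**2.2. Smoothness of the objective function.** Let $P_k$ denote the space of real polynomials in $t$ of degree at most $k$. For $p\in(P_k)^n$, the map $F(x,y,t)+p(t)$ again satisfies Assumption 2.1. We call a property of $E$ *generic* if, for every $F$ and every sufficiently large $k$, it holds for almost every such $p$ and all $f$ and $\rho$. For an integer $d\ge l$, let

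$$
N:=\binom{l+d-1}{l}=\dim P_{d-1}.
$$

THEOREM 2.2. *Suppose that Assumption 2.1 holds, $d\ge l$, $m+l<N$, and $k\ge N^l+d$. Then for all $p\in(P_k)^n$ outside a Lebesgue null set, which does not depend on $f$ or $\rho$, the objective function associated with $F+p$ is differentiable on $\mathbb R^m$. Moreover,*

(i) *if $d=l$, then $E$ is twice continuously differentiable on $\mathbb R^m$;*

(ii) *if $d>l$, then on each compact set $\nabla E$ is Hölder continuous with some exponent greater than $l/d$.*

The proof occupies sections 3–5. We first show that the condition $m+l<N$ cannot be relaxed.

**2.3. An example.** Let $d\ge\max(l,2)$ and $m+l\ge N$. Let $n$ and $\rho$ be arbitrary, and translate $t$ so that $\rho(0)>0$. Let $q_1=1,q_2,\dots,q_{N-l}$ be the monomials of degree less than $d$ other than $t_1^{d-1},\dots,t_l^{d-1}$. Define

$$
q(t)=t_1^d-t_2^d-\dots-t_l^d,\qquad s(x,t)=q(t)+\sum_{\nu=1}^{N-l}x_\nu q_\nu(t),
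$$

$$
f^0=y_1,\qquad F^0=(y_1-s(x,t),\,y_2+1,\dots,y_n+1).
$$

PROPOSITION 2.3. *Let $(f,F)$ satisfy Assumption 2.1 and be sufficiently close to $(f^0,F^0)$ in the $C^{d+1}$ norm on a sufficiently large ball. Then there are a point $\bar x$ and $c>0$ such that, for all small $\eta>0$,*

$$
E(\bar x+\eta e_1)+E(\bar x-\eta e_1)-2E(\bar x)\ge
\begin{cases}c\,\eta^2\log(1/\eta),&d=l,\\ c\,\eta^{1+l/d},&d>l.\end{cases} \tag{4}
$$

*Proof.* For $\|x\|\le1$ and $t\in\mathcal T$, the equilibrium is $(\max(0,y_1^{\{1\}}),0,\dots,0)$. Since $\partial f/\partial y_1>0$, the cost equals $f^\emptyset+\max(0,\sigma)$, where $\sigma=f^{\{1\}}-f^\emptyset$ is $C^{d+1}$-close to $s$.

Consider the map which sends $(x,t)$ to the Taylor polynomial of degree $d-1$ of $s(x,t+\cdot)$. It vanishes at the origin, and its derivative there is onto $P_{d-1}$. Hence there is $(\bar x,\bar t)$ near the origin such that all derivatives of $\sigma(\bar x,\cdot)$ of order less than $d$ vanish at $\bar t$. We may assume that $\partial\sigma/\partial x_1\ge1/2$. The left-hand side of (4) is then at least

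$$
\int\max\bigl(0,\eta/2-|\sigma(\bar x,t)|\bigr)\rho(t)\,dt-C\eta^2 .
$$

The set $Z_\eta=\{t:|\sigma(\bar x,t)|\le\eta/4\}$ contains a ball about $\bar t$ of radius proportional to $\eta^{1/d}$. This proves (4) for $d>l$.

Let $d=l\ge2$. As $r\downarrow0$, the functions $r^{-d}\sigma(\bar x,\bar t+rz)$ converge locally in $C^1$ to a form close to $q$. This form has a zero $z_0$ near $(1,1,0,\dots,0)$ at which its gradient is nonzero. For small $r$ with $r^d\ge\eta$, the ball of radius $r/4$ about $\bar t+rz_0$ therefore meets $Z_\eta$ in volume at least $c'r^l\eta/r^d=c'\eta$. These balls are disjoint for dyadic $r$, and summation gives (4). ∎

For $d>l$, (4) excludes a gradient which is Hölder continuous with an exponent above $l/d$. In both cases it excludes a Lipschitz gradient near $\bar x$ and a second derivative at $\bar x$. The remaining case $l=d=1$ is covered by the example with $d=2$, which applies to every $m\ge1$. Thus *each conclusion of Theorem 2.2 is generic if and only if $m+l<N$.*

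## 3. Codimension of singular switching functions.

The example uses a zero of multiplicity $d$, which costs $N$ conditions. In this section, we show that no comparably bad singularity costs fewer.

A *divisorial valuation* of $\mathbb C(t_1,\dots,t_l)$ is a positive rational multiple $v=c\operatorname{ord}_D$ of the order of vanishing along a prime divisor $D$ on a smooth variety with a birational morphism $\pi$ to $\mathbb C^l$. Its *log discrepancy* is $A(v)=c(1+\operatorname{ord}_D\operatorname{Jac}\pi)$. A nontrivial valuation over $\mathbb C$ with values in $\mathbb Q$ is divisorial if and only if its residue field has transcendence degree $l-1$; see [9] and [10, Lemma 2.45].

We call $g\in\mathbb C[t]$ *$d$-singular* if some divisorial valuation satisfies

$$
\min_jv(t_j)=1\qquad\text{and}\qquad v(g)\ge\frac dl\,A(v). \tag{5}
$$

The order of vanishing at the origin has log discrepancy $l$, so every $g$ of multiplicity at least $d$ is $d$-singular. The following bound is therefore attained.

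THEOREM 3.1. *Let $d\ge l$ and $k\ge N+d$. The $d$-singular polynomials of degree at most $k$ lie in a countable union of algebraic subvarieties of $P_k\otimes\mathbb C$, each of codimension at least $N$.*

The difficulty is that $v$ moves with $g$. We differentiate along the family, an idea familiar from Teissier's work on equisingularity [16]. We then estimate a generalized Wronskian, in the manner of Roth's lemma [15].

**3.1. Adapted coordinates.** We say that a derivation $\delta$ of a valued field has *order at least $r$* if $v(\delta h)\ge v(h)+r$ for all $h$. The next lemma is standard, and its proof is recalled in the appendix.

LEMMA 3.2. *Let $K$ be a discretely valued field of residue characteristic zero, and extend the valuation to an algebraic closure $\bar K$. A derivation of $K$ of order at least $r$ extends to a derivation of $\bar K$ of order at least $r$.*

Let $K_l$ be an algebraic closure of $\mathbb C(t)$, let $K_j\subset K_l$ be the algebraic closure of $\mathbb C(t_1,\dots,t_j)$, and let $K_0=\mathbb C$. We write $\partial_j=\partial/\partial t_j$.

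LEMMA 3.3. *Let $d\ge l\ge2$, and let $g\ne0$ be $d$-singular. After renumbering the variables, there are a $\mathbb Q$-valued valuation $v$ of $K_l$, trivial on $\mathbb C$, and elements $\tau_1=t_1$ and $\tau_j=t_j-\phi_j$ with $\phi_j\in K_{j-1}$, for which the following hold. Here $w_j=v(\tau_j)$, and $\delta_j=\partial/\partial\tau_j$ is taken with respect to the transcendence basis $\tau_1,\dots,\tau_l$.*

(i) *$1=w_1\le\dots\le w_l$, the derivation $\delta_j$ has order at least $-w_j$, and*

$$
v\Bigl(\sum_\nu h_\nu\tau_j^\nu\Bigr)=\min_\nu\bigl(v(h_\nu)+\nu w_j\bigr)\qquad\text{for }h_\nu\in K_{j-1}; \tag{6}
$$

(ii) *$v(t_j)\ge1$ and $v(\delta_it_j)\ge0$ for all $j$ and all $i\ge2$;*

(iii) *$v(g)\ge B:=\frac dl(w_1+\dots+w_l)$;*

(iv) *either $w_l=1$, or $\tau_l$ divides $\partial_lg$ in $K_{l-1}[\tau_l]$.*

*Proof.* Choose $v$ satisfying (5) with $A(v)$ minimal. To see that the minimum exists, take a log resolution of the ideal $g\cdot(t_1,\dots,t_l)$, with normal crossing divisors $D_\nu$, and let $\alpha_\nu$ be the value of $v$ on a local equation of $D_\nu$. Both $v(g)$ and $\min_jv(t_j)$ are integral linear forms in $(\alpha_\nu)$. Moreover, $A(v)\ge\sum\alpha_\nu A(\operatorname{ord}_{D_\nu})$, with equality for the monomial valuation with these weights, which is divisorial for rational weights [9]. So the minimization reduces to finitely many rational linear programs. Extend $v$ to $K_l$.

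Part (i). Choose $t_1$ with $v(t_1)=1$. Then $K_1$ has residue field $\mathbb C$ and value group $\mathbb Q$. The residue field of $K_l$ has transcendence degree $l-1$. Hence each further variable raises the residual transcendence degree by exactly one, in whatever order the variables are adjoined.

Suppose that $t_1,\dots,t_{i-1}$ have been chosen, and let $t_j$ be a remaining variable. Some element of $K_{i-1}(t_j)$ has value zero and a residue transcendental over the residue field of $K_{i-1}$. Split it into linear factors and scale each factor to value zero. Then some factor $(t_j-\psi_j)/h$, with $\psi_j,h\in K_{i-1}$, has transcendental residue. Consequently the formula in (6) holds for polynomials in $t_j-\psi_j$ over $K_{i-1}$, and

$$
r_j:=v(t_j-\psi_j)=\max_{\psi\in K_{i-1}}v(t_j-\psi).
$$

Take as $t_i$ a remaining variable with least $r_j$, and put $\phi_i=\psi_i$. The maxima can only increase with the field, so the $w_i$ are nondecreasing. By (6), $v$ is the monomial valuation with weights $w$ on $\mathbb C(\tau_1,\dots,\tau_l)$. Lemma 3.2 now gives the order of $\delta_j$.

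Part (ii). The first inequality is in (5). We have $\delta_it_j=0$ for $j<i$. For $j\ge i$, in the notation of the $i$th step, $v(\delta_it_j)=v(\delta_i(t_j-\psi_j))\ge r_j-w_i\ge0$.

Part (iii). Let $z_1,\dots,z_l\in\mathbb C(t)$ be local coordinates at a general point of the divisor $D=\{z_1=0\}$ which defines $v$. By Lemma 3.2, all the derivations $z_i\partial/\partial z_i$ and $\tau_j\delta_j$ have order at least zero. Hence the matrix $(z_i\tau_j^{-1}\partial\tau_j/\partial z_i)$ and its inverse have entries of nonnegative value, and its determinant has value zero. Since $\partial t/\partial\tau$ is unitriangular,

$$
A(v)=v\bigl(z_1\cdots z_l\det(\partial t/\partial z)\bigr)=w_1+\dots+w_l. \tag{7}
$$

This proves (iii). Note that (7) uses only (6), not the ordering of the weights.

Part (iv). Let $w_l>1$, and write $g=\sum h_\nu\tau_l^\nu$. Suppose that the minimum in (6) is attained only at indices $\nu\le1$. Define $v'$ on $K_{l-1}(t_l)$ by (6), with $w_l$ replaced by $w_l-\epsilon$ for a small rational $\epsilon>0$. Its restriction to $\mathbb C(t)$ is divisorial, $\min_jv'(t_j)=1$, and $v'(g)\ge v(g)-\epsilon$. By (7), $A(v')=A(v)-\epsilon$. As $d\ge l$, this contradicts minimality.

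Thus the minimum is attained at some $\nu\ge2$. A term of least value in $\partial_lg=\sum\nu h_\nu\tau_l^{\nu-1}$ then has positive degree, so this polynomial has a root $\tau_l=\psi\in K_{l-1}$ with $v(\psi)\ge w_l$. Replace $\phi_l$ by $\phi_l+\psi$. This preserves $w_l$ and (6), and hence the proofs of (i)–(iii). ∎

**3.2. A counting inequality.** We index derivatives by $a=(a_2,\dots,a_l)\in\mathbb N^{l-1}$, and write $|a|=\sum_{j\ge2}a_j$ and $w\cdot a=\sum_{j\ge2}w_ja_j$. Let $b(i,e)=\binom{i+e}{i}$ be the number of monomials of degree at most $e$ in $i$ variables.

LEMMA 3.4. *Let $d\ge l\ge2$. There is a set $\mathcal A$, consisting of all $a$ with $|a|<d$ and some $a$ with $|a|=d$ and $a_l=0$, such that the numbers $\gamma_j=\sum_{a\in\mathcal A}(d/l-a_j)$ satisfy*

$$
\gamma_{i+1}+\dots+\gamma_l\ \ge\ L_i:=(l-1-i)\,b(i-1,d)+b(i-1,d-2),\qquad i=1,\dots,l-1. \tag{8}
$$

The proof is in the appendix. Below, the left-hand side of (8) measures the extra conditions imposed by unequal weights, and the right-hand side measures the conditions lost because the valuation can move.

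**3.3. The Wronskian estimate.**

*Proof of Theorem 3.1.* For $l=1$, (5) says that the first $d=N$ coefficients of $g$ vanish. Let $l\ge2$, and let $g\ne0$ be $d$-singular.

For a derivation $\theta$ of the field $\mathbb C$, let $g^\theta$ be obtained by applying $\theta$ to the coefficients of $g$. These polynomials form a complex subspace $T$ of $P_k\otimes\mathbb C$. Its dimension is the transcendence degree of the coefficients of $g$ over $\mathbb Q$, which is the dimension of the smallest variety over $\mathbb Q$ containing $g$. There are countably many such varieties, so it suffices to show that $\operatorname{codim}T\ge N$.

*Step 1: Taylor expansions.* We use the notation of Lemmas 3.3 and 3.4 and fix compatible rational powers of $t_1$ in $K_1$. Let $O$ be the valuation ring of $K_{l-1}$, and let

$$
\mathcal R=K_{l-1}[X_2,\dots,X_l]/(X^a:a\notin\mathcal A).
$$

This algebra has the basis $X^a$, $a\in\mathcal A$. The formula

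$$
Jh=\sum_{a\in\mathcal A}t_1^{w\cdot a}\,\frac{\delta^ah}{a!}\Big|_{\tau_l=0}X^a
$$

defines a $K_1$-algebra homomorphism $J:K_{l-1}[\tau_l]\to\mathcal R$. By Lemma 3.3(i), all coefficients of $Jh$ have value at least $v(h)$.

Let $\iota(a)$ be the largest $i$ with $a_i>0$, and put $\iota(0)=1$. Let $\mathcal L_j$ be the $O$-span of the elements $t_1^{w_{\iota(a)}}X^a$ with $\iota(a)<j$. We claim that

$$
h\in K_{j-1},\quad v(h)\ge1,\quad v(\delta_ih)\ge0\ \ (i\ge2)\qquad\Longrightarrow\qquad Jh\in\mathcal L_j. \tag{9}
$$

Indeed, $\delta^ah=0$ if $\iota(a)\ge j$. For any other $a\ne0$, applying $\delta_{\iota(a)}$ first gives $v(\delta^ah)\ge w_{\iota(a)}-w\cdot a$.

Define $O$-modules

$$
\Lambda_{l+1}=\sum_{a\in\mathcal A}O\,t_1^BX^a,\qquad \Lambda_j=\Lambda_{j+1}+\mathcal L_j\,J(\partial_jg),\quad j=l,\dots,2.
$$

*Step 2: $J(T)\subset\Lambda_2$.* Extend $\theta$ to a derivation $\tilde\theta$ of $K_l$ with $\tilde\theta\tau_j=0$ for all $j$. It preserves each $K_j$ and commutes with each $\delta_i$. Since $v$ is monomial on $\mathbb C(\tau)$, Lemma 3.2 shows that $\tilde\theta$ has order at least zero. The chain rule gives

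$$
g^\theta=\tilde\theta g-\sum_{j=2}^l(\tilde\theta t_j)\,\partial_jg .
$$

Here $v(\tilde\theta g)\ge B$. The element $\tilde\theta t_j=\tilde\theta\phi_j$ lies in $K_{j-1}$, and it satisfies the hypotheses of (9) by Lemma 3.3(ii). Hence $Jg^\theta\in\Lambda_2$.

*Step 3: the size of $\Lambda_2$.* We first show that

$$
t_1^{w_j}X^aJ(\partial_jg)\in\Lambda_{j+1}\qquad\text{whenever }\iota(a)<j. \tag{10}
$$

We have

$$
t_1^{w_j}\partial_jg=t_1^{w_j}\delta_jg-\sum_{r>j}h_r\,\partial_rg,\qquad h_r:=t_1^{w_j}\delta_jt_r\in K_{r-1}.
$$

The first term on the right has value at least $B$. Furthermore, $v(h_r)\ge w_j$, and $v(\delta_ih_r)=w_j+v(\delta_j\delta_it_r)\ge0$ for $i\ge2$. By (9), the coefficient of $X^{a'}$ in $Jh_r$ vanishes unless $\iota(a')<r$, and it has value at least

$$
\max(w_j,w_{\iota(a')})\ge w_{\iota(a+a')}.
$$

Thus $X^aJh_r\in\mathcal L_r$, which proves (10).

For an $O$-submodule $\Lambda\subset\mathcal R$, let $\Delta(\Lambda)$ be the infimum of the values of determinants of $|\mathcal A|$ elements of $\Lambda$ in the basis $X^a$. Then $\Delta(\Lambda_{l+1})=|\mathcal A|B$. By multilinearity, adjoining to $\Lambda$ an element $z$ with $t_1^\epsilon z\in\Lambda$, $\epsilon\ge0$, lowers $\Delta$ by at most $\epsilon$.

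Adjoin the generators $t_1^{w_{\iota(a)}}X^aJ(\partial_jg)$ in order of decreasing $j$. By (10), each lowers $\Delta$ by at most

$$
w_j-w_{\iota(a)}=\sum_{\iota(a)\le i<j}(w_{i+1}-w_i).
$$

If $w_l=1$, all these numbers are zero. Otherwise $X_l$ divides $J(\partial_lg)$ by Lemma 3.3(iv), so the generators with $j=l$ and $|a|\ge d-1$ vanish in $\mathcal R$. For a given $i$, there are then at most $L_i$ nonzero generators with $\iota(a)\le i<j$. In either case,

$$
\Delta(\Lambda_2)\ge|\mathcal A|B-\sum_{i=1}^{l-1}(w_{i+1}-w_i)L_i. \tag{11}
$$

*Step 4: counting conditions.* Let $M$ be the free $\mathbb C[t_1]$-module with basis $t^a=t_2^{a_2}\cdots t_l^{a_l}$, $a\in\mathcal A$. Let $M'=\{h\in M:Jh\in\Lambda_2\}$. This submodule contains $t_1^{\lceil B\rceil}M$. It is therefore free of the same rank, and the determinant of a basis of $M'$ is a nonzero constant times $t_1^\kappa$, where $\kappa=\dim_{\mathbb C}M/M'$.

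Now $Jt_j$ equals $t_1^{w_j}X_j$ plus a polynomial in $X_2,\dots,X_{j-1}$. So in the lexicographic order with $X_l$ largest, the matrix of the elements $J(t^a)$ is triangular, with diagonal entries $t_1^{w\cdot a}$. The image under $J$ of a basis of $M'$ thus has a determinant of value $\kappa+\sum_{a\in\mathcal A}w\cdot a$. By (11) and (8),

$$
\begin{aligned}
\kappa&\ge\sum_{a\in\mathcal A}(B-w\cdot a)-\sum_{i=1}^{l-1}(w_{i+1}-w_i)L_i\\
&=\sum_{a\in\mathcal A}(d-|a|)+\sum_{i=1}^{l-1}(w_{i+1}-w_i)(\gamma_{i+1}+\dots+\gamma_l-L_i)\\
&\ge\sum_{|a|<d}(d-|a|)=N .
\end{aligned}
$$

Finally, the images in $M/M'$ of the elements of $t_1$-degree at most $e$ increase strictly with $e$ until they fill $M/M'$. Hence $M$ contains an $N$-dimensional space of polynomials of total degree at most $N+d$ which meets $M'$ only in zero. By Step 2, $T\cap M\subset M'$, and so $\operatorname{codim}T\ge N$. ∎

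## 4. Nearly degenerate scenarios.

We now pass from codimensions to volumes. For a polynomial $g$, let $\Psi_g=|g|+\|\nabla g\|^2$. Let $c_z(g)$ be the supremum of the numbers $c$ for which $\Psi_g^{-2c}$ is integrable near $z\in\mathbb C^l$. This is the log canonical threshold of the ideal $(g)+(\partial_1g,\dots,\partial_lg)^2$. It was introduced by Cluckers and Mustață [5], who showed that it exceeds one exactly for rational singularities.

The threshold $c_0(g)$ is the minimum of $A(v)/\min(v(g),2\min_jv(\partial_jg))$ over the divisors of a log resolution whose images contain the origin. If the origin is an isolated critical zero of $g$, then those divisors with a positive denominator map to the origin. For such $g$, therefore,

$$
c_0(g)\le l/d\quad\Longrightarrow\quad g\text{ is }d\text{-singular}. \tag{12}
$$

In particular, Theorem 3.1 with $d=l$ shows that an isolated nonrational singularity at a given point imposes at least $\binom{2l-1}{l}$ conditions.

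We use two results of Demailly and Kollár [7, Theorems 0.2 and 2.5]. Let $G(z,u)$ be holomorphic, and put $\Psi(z,u)=|G|+\|\nabla_zG\|^2$.

(D1) The threshold $c_z(G(\cdot,u))$ is lower semicontinuous in $(z,u)$.

(D2) If $u$ is a single variable and $c_{z_0}(G(\cdot,0))>c$, then $(|u|\Psi^c)^{-2\beta}$ is integrable near $(z_0,0)$ for every $0<\beta<1$.

The next lemma is a quantitative counterpart, for hypersurfaces, of the results in [1, 14].

LEMMA 4.1. *Let $G(z,\lambda)$ be a real polynomial with $c_0(G(\cdot,0))>c>0$. There are real closed cubes $Q$ and $Q'$ about the origins and a constant $C$ such that*

$$
\Omega(\lambda,r):=\{z\in Q:|G(z,\lambda)|\le r^2,\ \|\nabla_zG(z,\lambda)\|\le r\}
$$

*has volume at most $Cr^{2c}$ for all $\lambda\in Q'$ and $r>0$.*

*Proof.* By (D1), we can choose $c'>c$ and cubes of side at most one with $c_z(G(\cdot,\lambda))>c'$ on $Q\times Q'$.

We first replace the volume by a semialgebraic quantity. For a semialgebraic subset $\Omega$ of a cube, let $\Omega^\sigma$ be the set of $(z_1,\dots,z_{l-1})$ whose fiber contains an interval of length $\sigma$. Define recursively $V(\Omega)=\sup_{\sigma>0}\sigma V(\Omega^\sigma)$, where in dimension zero $V$ is $1$ for a point and $0$ for the empty set. In a semialgebraic family, $V$ is a semialgebraic function of the parameters, and the fibers have boundedly many components [3]. By induction on the dimension, for each $\epsilon\in(0,1)$,

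$$
V(\Omega)\le\operatorname{vol}\Omega\le C\sum_{\sigma=1,\frac12,\frac14,\dots}\sigma\operatorname{vol}\Omega^\sigma\le C'\sum_\sigma\sigma\bigl(V(\Omega)/\sigma\bigr)^{1-\epsilon}\le C''V(\Omega)^{1-\epsilon}. \tag{13}
$$

The function $\bar V(r)=\sup_{\lambda\in Q'}V(\Omega(\lambda,r))$ is semialgebraic. If it vanishes for small $r$, we are done. Otherwise it is asymptotic to a positive multiple of some power $r^\gamma$. By (13), it suffices to prove $\gamma\ge2c'$.

Choose $\lambda(r)\in Q'$ semialgebraically with $V(\Omega(\lambda(r),r))\ge\bar V(r)/2$. By Puiseux's theorem, $\lambda(u^e)$ is analytic at $u=0$ for some positive integer $e$. Apply (D2) to $G(z,\lambda(u^e))$ at each point of $Q$.

Take a log resolution defined over $\mathbb R$. Near each of its real points, $|u|\Psi^{c'}$ and the modulus of the Jacobian are comparable to monomials $\prod|\zeta_\nu|^{\alpha_\nu}$ and $\prod|\zeta_\nu|^{\kappa_\nu}$. Complex integrability gives $\beta\alpha_\nu<\kappa_\nu+1$. It follows that $(|u|\Psi^{c'})^{-\beta}$ is integrable on the real set $Q\times(0,u_0)$ for some $u_0>0$.

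Since $\Psi\le2u^{2e}$ on $\Omega(\lambda(u^e),u^e)$, we obtain

$$
\int_0^{u_0}u^{e\gamma-\beta(1+2ec')}\,du<\infty .
$$

Letting $\beta\uparrow1$ gives $\gamma\ge2c'$. ∎

PROPOSITION 4.2. *Under the hypotheses of Theorem 2.2, the switching functions of $F+p$ have the following properties for almost every $p\in(P_k)^n$.*

(i) *For any compact sets $\mathcal X\subset\mathbb R^m$ and $\mathcal T'\subset\mathbb R^l$, there are $c>l/d$ and $C$ such that each switching function $s$ satisfies*

$$
\operatorname{vol}\{t\in\mathcal T':|s(x,t)|\le r^2,\ \|\nabla_ts(x,t)\|\le r\}\le Cr^{2c}\qquad(x\in\mathcal X,\ r>0). \tag{14}
$$

(ii) *If $l\ge2$, then for every $x$, every $S$, and distinct $i,j\notin S$, the set $\{t:s_i^S(x,t)=s_j^S(x,t)=0\}$ has zero $(l-1)$-dimensional Hausdorff measure.*

*Proof.* Part (i). Let $\mu(g)=\dim\mathbb C\{t\}/(\partial_1g,\dots,\partial_lg)$ be the Milnor number. The complex polynomials of degree at most $k$ with $\mu>N^l$ form a Zariski closed cone. This cone meets the span of the $N$ polynomials $\sum_jt_j^e$, $2\le e\le N+1$, only in zero, since a nonzero element of multiplicity $e$ in that span has $\mu=(e-1)^l$. So the cone has codimension at least $N$.

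Let $\mathcal B\subset P_k$ consist of the polynomials with a critical zero at the origin for which $\mu>N^l$ or $c_0\le l/d$. By (12) and Theorem 3.1, $\mathcal B$ lies in countably many real submanifolds of codimension at least $N$.

Fix $S$, an index $i\notin S$, and all components of $p$ other than $p_i$. Then $y^S$ is fixed, and $s_i^S=s^0-p_i$ for a fixed smooth function $s^0$. Suppose that the Taylor polynomial of degree $k$ of $s_i^S(x,t+\cdot)$ is some $g\in\mathcal B$. Then $p_i$ is a smooth function of $(x,t,g)$. These triples range over countably many manifolds of dimension at most $m+l+\dim P_k-N<\dim P_k$, so such $p_i$ form a null set. By Fubini's theorem, for almost every $p$ no Taylor polynomial of any switching function lies in $\mathcal B$.

Fix such a $p$, and let $s=0$ and $\nabla_ts=0$ at $(x_0,t_0)$. Let $g$ be the corresponding Taylor polynomial, so that $\mu(g)+1\le k$ and $c_0(g)>l/d$. We use two classical facts [2, Vol. I, sections 6 and 8]:

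- A smooth germ with finite Milnor number $\mu$ is determined, up to a change of coordinates, by its $(\mu+1)$-jet.
- Every smooth deformation of such a germ is induced from the deformation by monomials which span its Milnor algebra.

They give, near $(x_0,t_0)$,

$$
s(x,t)=G(\psi(x,t),\lambda(x)).
$$

Here $G$ is a polynomial with $G(\cdot,0)=g$, the maps $\psi$ and $\lambda$ are smooth and vanish at the base point, and $\psi(x,\cdot)$ is a local diffeomorphism. Lemma 4.1 now gives (14) near $(x_0,t_0)$. Near any other point, the set in (14) is empty for small $r$. Compactness completes the proof of (i). Note also that the critical zeros of $s(x,\cdot)$ are isolated.

Part (ii). By the last observation, we may restrict attention to points where $\nabla_ts_i^S\ne0$. Fix all components of $p$ other than $p_j$, which fixes $s_i^S$. Locally choose a smooth nonzero vector field $\zeta(x,t)$, acting on $t$, with $\zeta s_i^S=0$.

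At each $(x,t)$, the equations $\zeta^\nu s_j^S=0$, $\nu=0,\dots,k$, are $k+1$ independent affine conditions on $p_j$. As $k+1>m+l$, the dimension count used above shows that for almost every $p_j$ they hold at no point $(x,t)$. Then, for each $x$, the restriction of $s_j^S$ to the hypersurface $\{s_i^S=0\}$ has no zero of infinite order. Its zero set therefore has no density point and is null. ∎

## 5. Differentiability of the objective function.

*Proof of Theorem 2.2.* Let $p$ be as in Proposition 4.2. By (14), the critical zeros of each switching function are null for every $x$, and the other zeros form a hypersurface. Hence (3) holds everywhere. Let $x$ range over a closed ball, and take $c>l/d$ from (14) for a compact neighborhood $\mathcal T'$ of $\mathcal T$.

We first show that, for each switching function $s$, bounded $r$, and $0<\eta\le r^2$,

$$
\operatorname{vol}\{t\in\mathcal T:|s|\le\eta,\ \|\nabla_ts\|\le r\}\le C\eta\sum_{\nu\ge0:\ r_\nu\le2r}r_\nu^{2c-2},\qquad r_\nu=2^\nu\sqrt\eta . \tag{15}
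$$

The part where $\|\nabla_ts\|\le r_0$ is bounded directly by (14).

Cover the part where $r_\nu/2<\|\nabla_ts\|\le r_\nu$ by balls of radius $\epsilon r_\nu$, centered in that part and having bounded overlap. For a small fixed $\epsilon$, on each ball we have $|s|\le4r_\nu^2$ and $\|\nabla_ts\|\le2r_\nu$, and the derivative of $s$ in some fixed direction is at least $r_\nu/4$. Thus $\{|s|\le\eta\}$ fills at most a fraction $C\eta/r_\nu^2$ of each ball. The balls have total volume at most $Cr_\nu^{2c}$ by (14), and (15) follows.

Part (i). Here $c>1$, so the right-hand side of (15) is at most $C\eta r^{2c-2}$. Also $l\ge3$, by (2). In view of (3), it suffices to show that

$$
I(x)=\int\chi(x,t)\prod_{i=1}^n\mathbf 1[\sigma_i(x,t)>0]\,dt \tag{16}
$$

is of class $C^1$. Here $\sigma_i=\sigma_i^S$ for a fixed $S$, and $\chi$ and $\nabla_x\chi$ are continuous and vanish for $t\notin\mathcal T$.

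If $\sigma_i=\sigma_j=0$ with $i\ne j$, then $y_i$, $y_j$, $F_i$, and $F_j$ all vanish on the branch $y^S$. Hence $y^S=y^{S'}$ for $S'=S\setminus\{i,j\}$, and $s_i^{S'}=s_j^{S'}=0$. By Proposition 4.2(ii), for every $x$ we have $\sigma_j\ne0$ almost everywhere on the regular part of $\{\sigma_i=0\}$.

Let $H$ be a smooth function equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Define $I_\eta$ by replacing each indicator in (16) with $H(\sigma_i/\eta)$. Then $I_\eta\to I$ pointwise as $\eta\downarrow0$, and

$$
\nabla I_\eta=\int\nabla_x\chi\prod_iH(\sigma_i/\eta)\,dt+\sum_i\int\chi\,\nabla_x\sigma_i\,\frac{H'(\sigma_i/\eta)}{\eta}\prod_{j\ne i}H(\sigma_j/\eta)\,dt .
$$

Evaluate this expression at $x'$, and let $(x',\eta)\to(x,0)$. The first integral converges by dominated convergence. Split the $i$th of the other integrals by a continuous cutoff into a part where $\|\nabla_t\sigma_i\|\le r$ and a part where $\|\nabla_t\sigma_i\|\ge r/2$.

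By (15), the first part is $O(r^{2c-2})$, uniformly in $x'$ and $\eta\le r^2$. In the second part we use $\sigma_i$ as a local coordinate and rescale it by $\eta$. This part then converges by dominated convergence, because the other $\sigma_j$ are nonzero almost everywhere on the limiting hypersurface.

Letting $r\downarrow0$, we see that $\nabla I_\eta(x')$ has a limit as $(x',\eta)\to(x,0)$, for every $x$. Thus $\nabla I_\eta$ converges locally uniformly, and $I$ is of class $C^1$.

Part (ii). Decrease $c$ if necessary so that $l/d<c<1$. Taking $r$ to be an upper bound for $\|\nabla_ts\|$ in (15), we obtain

$$
\operatorname{vol}\{t\in\mathcal T:|s(x,t)|\le\eta\}\le C\eta^c
$$

for small $\eta$. In (3), the same set $S$ is selected at $x$ and at $x'$ unless some switching function satisfies $|s(x,t)|\le C\|x'-x\|$. Therefore

$$
\|\nabla E(x')-\nabla E(x)\|\le C\|x'-x\|+C\|x'-x\|^c .
$$

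This proves (ii). ∎

*Remark 1.* The argument for (16) also applies to joint chance constraints. Let $s_1,\dots,s_n$ be of class $C^\infty$, let $\rho$ be as in Assumption 2.1, and take $F=y-s(x,t)$ and $S=\emptyset$. Under (2), the probability that $s_i(x,t)\le p_i(t)$ for all $i$ is a $C^1$ function of $x$ for almost every $p\in(P_k)^n$, when $k$ is large. No assumption on the gradients of the $s_i$ is needed.

*Remark 2.* The results concern generic nonlinear dependence on $t$, and a model with a special structure may be smoother or rougher. The point $\bar x$ in Proposition 2.3 need not be a minimizer. We have not determined the thresholds for derivatives of order three and higher.

## Appendix.

*Proof of Lemma 3.2.* It suffices to treat a finite extension $L$ of $K$. The derivation extends by continuity to the completion $\hat K$, and then uniquely to the finite extension $\hat L$. So we may assume that both fields are complete. In residue characteristic zero, $L$ is obtained by an unramified extension followed by adjoining a root of a uniformizer.

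In the first step, the field is generated by a unit $z$ whose monic minimal polynomial $q$ has integral coefficients and satisfies $v(q'(z))=0$. Differentiating $q(z)=0$ gives $v(\delta z)\ge r$. In the second step, the generator satisfies $z^e=\pi$, and $\delta z/z=\delta\pi/(e\pi)$ has value at least $r$.

In both steps, $v(\sum h_\nu z^\nu)=\min_\nu v(h_\nu z^\nu)$ for coefficients in the smaller field and exponents below the degree. The product rule gives the assertion. ∎

*Proof of Lemma 3.4.* The vectors with $|a|<d$ have mean coordinate $(d-1)/l$. They therefore contribute $b(l-1,d-1)/l$ to each $\gamma_j$. If $l=2$, this is $d/2\ge1=L_1$, and no further vectors are needed.

Let $l\ge3$. Since $b(i-1,d)\le b(i,d)/2$ for $1\le i\le d$, we have $L_i\le L_{l-2}$ for $i\le l-2$. It is thus enough to arrange that

$$
\gamma_j\ge0\ \ (2\le j\le l),\qquad\gamma_l\ge L_{l-1},\qquad\gamma_{l-1}+\gamma_l\ge L_{l-2}, \tag{17}
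$$

where $L_{l-1}=b(l-2,d-2)$ and $L_{l-2}=b(l-3,d)+b(l-3,d-2)$.

*Case 1: $2d\ge3(l-2)$.* Include all $a$ with $|a|=d$ and $a_l=0$. Put $u=b(l-2,d-1)$. There are $u(l-2)/d$ such vectors, and the sum of $a_j$ over them is $u$ for each $j<l$. Hence

$$
\gamma_l=\frac ul\Bigl(\frac{d+l-2}{l-1}+l-2\Bigr)\ge u\ge L_{l-1},\qquad\gamma_j=\gamma_l-u\ge0\quad(j<l).
$$

Moreover,

$$
\frac{L_{l-2}}{u}=\frac{l-2}{d}+\frac{(l-2)(d-1)}{(d+l-3)(d+l-4)}\le\frac23+\frac13 .
$$

The bound on the second fraction follows from

$$
(d+l-3)(d+l-4)-3(l-2)(d-1)=(l-2)(l-3)+(d-1)(d-l)\ge0 .
$$

This proves (17).

*Case 2: $2d<3(l-2)$.* Then $l\ge7$. Include the vectors with $|a|=d$, $a_l=0$, and $a_{l-1}\le1$. Put $u=b(l-3,d-1)$ and $D=d+l-4\ge2l-4$. The numbers of these vectors with $a_{l-1}=0$ and with $a_{l-1}=1$ are, respectively,

$$
n_0=u\,\frac{l-3}{d}\le u,\qquad n_1=u\,\frac{l-3}{D}\le\frac u2 .
$$

For $j\le l-2$, the sum of $a_j$ over them is $(dn_0+(d-1)n_1)/(l-3)=2u-n_1$. Consequently,

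$$
\gamma_l=\frac{b(l-1,d-1)+d(n_0+n_1)}{l},\qquad\gamma_{l-1}=\gamma_l-n_1,\qquad\gamma_j=\gamma_l-2u+n_1\quad(j\le l-2).
$$

Substitution gives, for $j\le l-2$,

$$
\frac lu\,\gamma_j=\frac{(D+1)(D+2)}{(l-1)(l-2)}+\frac{4(l-3)}{D}-6 .
$$

The right-hand side vanishes at $D=2l-4$ and is increasing for $D\ge2l-4$. Thus $\gamma_j\ge0$, so $\gamma_l\ge2u-n_1\ge3u/2$ and $\gamma_{l-1}\ge0$. Finally,

$$
L_{l-1}=u\,\frac{d-1}{l-2}<\frac{3u}{2}\le\gamma_l,\qquad L_{l-2}=2u+n_0-n_1\le3u-n_1\le\gamma_{l-1}+\gamma_l .
$$

This proves (17). ∎
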